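\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\per}{\mathrm{per}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp rates of convergence, uniform in the frame bounds, for the
approximation of tight shift-invariant systems in $\ell^2(\Z)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g_{m,n}(k)=g_m(k-an)$ be a frame for $\ell^2(\Z)$ with frame operator
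$S$ and generators supported in $[-s,s]$, where $a\le s$. The generators
$S^{-1/2}g_m$ of the canonical tight frame are computed in practice on an
interval $[-N,N]$, by finite sections or by periodization. Strohmer's
exponential error estimate depends on the frame bounds. We determine, up to
absolute constants, the worst $\ell^2$-error of a generator when the frame
bounds and the number of generators are unrestricted. For $N\ge2s$ it is
$\min\{1,a\sqrt{s/N}\}$ in the periodic model, and no approximation supported
in $[-N,N]$ has a worst case of smaller order. For the finite section method it
is $\min\{1,a\sqrt{s\log(2s)/N}\}$. Thus both methods converge uniformly in
the condition number, the necessary interval length can be cubic in the filter
length, and in the worst case finite sections need an interval that is longer
by a factor of order $\log(2s)$.
\end{abstract}
\noindent Key words: shift-invariant systems, tight frames, filter banks,
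finite section method, polar decomposition, lower bounds.

\section{Introduction}

We consider filter banks, that is, systems of translates
\[
g_{m,n}(k)=g_m(k-an),\qquad k,n\in\Z,\quad m=0,\dots,M-1,
\]
with complex generators $g_m$ that vanish outside $[-s,s]$. Let
$Ff=\{\langle f,g_{m,n}\rangle\}_{m,n}$ be the analysis operator and $S=F^*F$.
The system is a frame if $AI\le S\le BI$ for some $A,B>0$. In that case the
translates of
\[
\phi_m=S^{-1/2}g_m
\]
form the \emph{canonical tight frame}. The $\phi_m$ usually have infinite
support and must be approximated in a finite-dimensional model.

Strohmer \cite{Str99} studied two such models on the interval $[-N,N]$, the
finite section method and the periodic model. Using the theorem of Demko, Moss
and Smith \cite{DMS84}, he proved exponential convergence of both for the duals
$S^{-1}g_m$, with error bounds that differ only by a factor of three. For
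$\phi_m$ he obtained the bound $K\beta^N$ for finite sections, where $K$ and
$\beta<1$ depend on $s$, $A$ and $B$ \cite[Theorem 4.1]{Str99}. Janssen and
Strohmer \cite{JS02} proved strong convergence of the inverse square roots of
finite sections of general positive invertible matrices. Gr\"ochenig,
Rzeszotnik and Strohmer \cite{GRS10} gave quantitative estimates for finite
sections of linear systems under general decay conditions. Decay bounds for
inverse square roots and spectral projections are surveyed by Benzi, Boito and
Razouk \cite{BBR13}, who also discuss their breakdown when the spectral gap
closes. These general estimates all rely on spectral bounds.

For the duals this is unavoidable, even for the relative error. If $a=M=1$ and
$g_0=\delta_0-w\delta_1$ with $0<w<1$, the part of the dual outside $[-N,N]$
has relative norm $w^{N+1}$, which tends to one as $w\to1$. The tight generator
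behaves differently. It tends to a sequence that decays like $1/|k|$, the
familiar decay caused by a jump of the symbol. This suggests three questions
about tight frames.
\begin{itemize}
\item[(i)] Can the frame bounds be removed from the error estimates altogether?
\item[(ii)] If so, how large must $N$ be in terms of $a$ and $s$?
\item[(iii)] Are the two models equally good?
\end{itemize}
We answer them for $1\le a\le s$ and $N\ge 2s$. Over all frames with given $a$
and $s$, the largest error of a generator has the order
\begin{align*}
&\min\bigl\{1,\,a\sqrt{s/N}\bigr\}
 &&\text{for the best approximation supported in $[-N,N]$},\\
&\min\bigl\{1,\,a\sqrt{s/N}\bigr\}&&\text{for the periodic model},\\
&\min\bigl\{1,\,a\sqrt{s\log(2s)/N}\bigr\}&&\text{for the finite section method}.
\end{align*}
This is Theorem~\ref{th:main}. The lower bounds hold under the normalization
$\|g_m\|=1$ used in \cite{Str99}. We know of no earlier estimate for finite
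sections of tight frames that is uniform in the frame bounds, and of no earlier
lower bound with this dependence on $a$ and $s$.

Two constructions lie behind the lower bounds. The first is a scalar filter
whose frequency response is so steep that finite sections move wave packets to
the wrong frequencies. It produces the logarithm. The second lets a single
generator imitate about $a/3$ scalar filters on different frequency bands,
although each of these filters has about $a/3$ times the degree of the polyphase
matrix. It produces the factor $a$. The classical tools that we use are credited
where they appear.

Throughout, $c$ and $C$ denote positive absolute constants that may change from
line to line, and $x\asymp y$ means $cy\le x\le Cy$. We write
$\T=\mathbb R/2\pi\Z$ and $z=e^{\ii\theta}$, and normalize the norm of
$L^2(\T)$ by $\|1\|=1$. For real $x\ge0$, $\Pi_x$ is the space of trigonometric
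polynomials of degree at most $x$. We regard them as entire functions of
$\theta$. The orthogonal projection onto a subspace $X$ is $P_X$, the Euclidean
norm is $|\cdot|$, and the Frobenius norm is $\|\cdot\|_F$.

\section{Tight frames and the two finite models}

From now on $1\le a\le s$ and $N\ge2s$ are integers, and $\{g_{m,n}\}$ is a
frame with generators supported in $[-s,s]$. Let $P_N$ be the restriction to
$[-N,N]$ and let $S_N=P_NSP_N$, acting on the range of $P_N$. The finite section
approximation is
\[
\phi_m^{(N)}=S_N^{-1/2}g_m .
\]
In the periodic model the period has to be a multiple of $a$. We take the period
$aL$ with $L=\lfloor(2N+1)/a\rfloor$, which is the period $2N+1$ of
\cite{Str99} when $a$ divides $2N+1$. We periodize the $g_m$, form the
canonical tight frame of their cyclic translates by multiples of $a$ in
$\C^{aL}$, and write $\phi_m^{\per}$ for its generators. They are placed on
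$\{-N,\dots,-N+aL-1\}$ and extended by zero.

\subsection{Laurent operators and polar factors}

Put
\[
\nu=N/a\ge2,\qquad d=\lfloor 2s/a\rfloor,\qquad d_0=\lfloor s/a\rfloor,
\qquad D=ad\le2s .
\]
We identify $\ell^2(\Z)$ with $L^2(\T;\C^a)$ by the unitary polyphase transform
\[
f\longmapsto\Bigl(\sum_{j\in\Z}f(aj+i-1-s)z^{-j}\Bigr)_{i=1}^a .
\]
Then $F$ becomes multiplication by the $M\times a$ matrix $G(\theta)$ with rows
$g_m(\theta)^*$. This matrix is a polynomial in $z$ of degree at most $d$, and
the frame property says that it has rank $a$ for all $\theta$. Conversely, since
$a\le s$, every such matrix polynomial of degree at most $d_0$ comes from a
frame with generators supported in $[-s,s]$.

The range of $P_N$ becomes $\X=\X_1\oplus\dots\oplus\X_a$. Each $\X_i$ is
spanned by the exponentials with frequencies in an interval. Corresponding
endpoints of these intervals differ by at most one, and
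\begin{equation}\label{eq:X}
\Pi_{\nu/2}\subset\X_i\subset\Pi_{2\nu}.
\end{equation}

The \emph{polar factor} of an operator $T$ is the partial isometry $W$ with
$T=W(T^*T)^{1/2}$ and $\ker W=\ker T$. Let $U$ and $U_N$ be the polar factors
of $F$ and $FP_N$. Then $U$ is multiplication by the polar factor $U(\theta)$ of
$G(\theta)$. If $e_m$ is the $m$-th unit vector, regarded as a constant
function, then
\begin{equation}\label{eq:polar}
\phi_m=U^*e_m,\qquad \phi_m^{(N)}=U_N^*e_m .
\end{equation}
In particular both have norm at most one. We shall use the standard identity
\begin{equation}\label{eq:dil}
\sgn H(T)=H(W),\qquad\text{where }
H(T)=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\quad \sgn0=0 .
\end{equation}

Finally, let $\sigma_1(\theta)\ge\dots\ge\sigma_a(\theta)>0$ be the singular
values of $G(\theta)$, and let $\Delta_k(\theta)$ be the $k$-th elementary
symmetric function of their squares, with $\Delta_0=1$. By the Cauchy--Binet
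formula, $\Delta_k$ is the sum of the squared moduli of the $k\times k$ minors
of $G$. Hence it is a positive element of $\Pi_D$, and so is
\begin{equation}\label{eq:pt}
p_t=\det(G^*G+t^2)=\sum_{k=0}^a t^{2(a-k)}\Delta_k,\qquad t>0 .
\end{equation}

\section{Uniform rate of convergence using the finite section method}

The plan is as follows. The resolvents of $S$ and $S_N$ at $-t^2$ agree exactly
on trigonometric polynomials of low degree that are divisible by $p_t$. Away
from a small set of frequencies, which does not depend on $t$, smooth cutoff
functions are very close to such polynomials. Three lemmas make this precise.

Call $\theta\in\T$ \emph{$\lambda$-regular} if $\lambda\ge D$ and
\[
|\Delta_k(\theta+\zeta)|\le e^{\lambda|\zeta|}\Delta_k(\theta)
\qquad\text{for all }\zeta\in\C,\ 0\le k\le a .
\]
By \eqref{eq:pt} every $p_t$ then satisfies the same inequality. The Schwarz
lemma on the disc $|\zeta|\le1/\lambda$ gives, for $p=\Delta_k$ and for $p=p_t$,
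\begin{equation}\label{eq:schwarz}
\Bigl|\frac{p(\theta+\zeta)}{p(\theta)}-1\Bigr|\le\frac12
\qquad\text{if }|\zeta|\le\frac1{8\lambda}.
\end{equation}

\begin{lemma}\label{lem:regular}
For every $\lambda>0$, the points that are not $\lambda$-regular form a set of
measure at most $CaD/\lambda$.
\end{lemma}

\begin{proof}
We may assume $\mu:=\lambda/10\ge D$. Fix $k\ge1$ and write
$\Delta_k(\theta)=|q(z)|^2$, where $q$ is a polynomial of degree at most $D$
without zeros in the closed unit disc. The function $f=D-zq'/q$ has positive
real part in the disc, and $f(0)=D$.

We use the classical argument for Kolmogorov's weak type inequality. The
function $u=\re\bigl(f/(f+\mu)\bigr)$ is positive and harmonic, satisfies
$u(0)\le D/\mu$, and exceeds $1/2$ exactly where $|f|>\mu$. The nontangential
maximal function of a positive harmonic function $u$ exceeds $1/2$ on a set of
measure at most $Cu(0)$ \cite[Chapter I]{Gar81}. So, outside a set of $\theta$
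of measure $CD/\mu$, the function $Q(\zeta)=q(e^{\ii(\theta+\zeta)})$ satisfies
$|Q'/Q|\le2\mu$ in the cone $\{x+\ii y:|x|\le y\}$. In this cone
$|Q(\zeta)|\le e^{2\mu|\zeta|}|Q(0)|$.

In the upper half-plane $\partial_y\log|Q|=\re f-D\ge-D$. Hence
\[
|Q(x+\ii y)|\le e^{D|x|}\,|Q(x+\ii|x|)|\qquad\text{for }0\le y\le|x|.
\]
Moreover $|Q(x-\ii y)|\le e^{Dy}|Q(x+\ii y)|$ for $y\ge0$, because
$|\varrho z-w|\le|z-\varrho w|$ when $|z|=1$ and $\varrho,|w|\ge1$. Altogether
$|Q(\zeta)|\le e^{5\mu|\zeta|}|Q(0)|$ on $\C$. Since
$\Delta_k(\theta+\zeta)=Q(\zeta)\overline{Q(\bar\zeta)}$, it remains to take
the union of the $a$ exceptional sets.
\end{proof}

The next lemma is a periodic version of the classical construction of
multipliers from products of sinc functions, see \cite{Koo88}.

\begin{lemma}\label{lem:mult}
Let $\theta_0$ be $\lambda$-regular and $t>0$. There is a trigonometric
polynomial $q$ of degree at most $C\lambda\log(2D)$ such that $|p_tq|\le4$ on
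$\T$ and $|p_tq|\ge1/4$ on the complex disc $|\zeta-\theta_0|\le1/(16\lambda)$.
\end{lemma}

\begin{proof}
We may assume $\theta_0=0$ and work with $p=p_t/p_t(0)$. By \eqref{eq:schwarz},
the at most $2D$ zeros of the algebraic polynomial $z^Dp$ have distance at least
$1/(16\lambda)$ from $z=1$. For $x\in[-\pi,\pi]$ and $\xi=2\lambda|x|$ we
therefore have
\[
|p(x)|\le\min\{2^{\xi},(1+8\xi)^{2D}\}.
\]
Let $J=16D^2$, so that $(1+8J)^{2D}\le2^J$. Let $q_j$ be the Dirichlet kernel of
degree $\lfloor2\pi\lambda/j\rfloor$, normalized by $q_j(0)=1$, and put
$q=q_1\cdots q_J$. The degree of $q$ is at most $2\pi\lambda(1+\log J)$. Since
$|q_j(x)|\le\min\{1,j/\xi\}$,
\[
|q(x)|\le k!/\xi^k\le2\,\bigl(k/(2\xi)\bigr)^k\qquad(0\le k\le J).
\]
For $\xi\le J$ take $k=\lfloor\xi\rfloor$. This gives $|q|\le4\cdot2^{-\xi}$ and
$|pq|\le4$. For $\xi>J$ take $k=J$. This gives
\[
|pq|\le(1+8J)^{2D}(\xi/J)^{2D}\cdot2^{1-J}(J/\xi)^J\le2.
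\]

For $|\zeta|\le1/(16\lambda)$ we have
$|q_j(\zeta)-1|\le(2\pi\lambda|\zeta|/j)^2$, because $q_j$ is an average of
cosines. These bounds sum to less than $1/2$, so $|q(\zeta)|\ge1/2$. Also
$|p(\zeta)|\ge1/2$ by \eqref{eq:schwarz}.
\end{proof}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1$ with the following property. Let
$r\ge\log(2D)$ be an integer, let $\nu\delta\ge eC_1r$, and let $\theta_0$ be
$\lambda$-regular for $\lambda=1/(100\delta)$. Suppose that
$\chi\in W^{r,\infty}(\T)$ is supported in $|\theta-\theta_0|\le5\delta$ and
that $\|\chi^{(j)}\|_\infty\le2(4r/\delta)^j$ for $0\le j\le r$. Then
\[
\|(U^*-U_N^*)(\chi e_m)\|\le Ca\sqrt\delta\,\eps^{1/4},
\qquad\text{where }\eps=\Bigl(\frac{C_1r}{\nu\delta}\Bigr)^r .
\]
\end{lemma}

\begin{proof}
Fix $t>0$ and let $u=p_tq$, with $q$ from Lemma~\ref{lem:mult}. If $C_1$ is
large, then $D+\deg q\le\nu/8$. Cauchy's estimate on discs of radius $\delta$
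gives $|(1/u)^{(j)}|\le4(r/\delta)^j$ on the support of $\chi$ for $j\le r$.
Hence $|(\chi/u)^{(r)}|\le8(5r/\delta)^r$. Taking $C_1\ge40$, we see that the
polynomial $y=u\,P_{\Pi_{\nu/8}}(\chi/u)$ satisfies
\begin{equation}\label{eq:approx}
\|\chi-y\|\le4(8/\nu)^r\|(\chi/u)^{(r)}\|\le C\sqrt\delta\,\eps .
\end{equation}
The function
\[
x=(S+t^2)^{-1}F^*(ye_m)=(y/p_t)\adj(G^*G+t^2)\,G^*e_m
\]
is a trigonometric polynomial of degree at most $\nu/4+D\le\nu/2$. By
\eqref{eq:X} it lies in $\X$, so it also equals $(S_N+t^2)^{-1}P_NF^*(ye_m)$.

Write $H=H(F)$, $H_N=H(FP_N)$, $v=(\chi e_m,0)$ and
$f_t(\xi)=t\xi/(\xi^2+t^2)$. We have just shown that $f_t(H)$ and $f_t(H_N)$
both map $(ye_m,0)$ to $(0,tx)$. Since $|f_t|\le1/2$, \eqref{eq:approx} yields
\begin{equation}\label{eq:res}
\|f_t(H)v-f_t(H_N)v\|\le C\sqrt\delta\,\eps\qquad\text{for every }t>0 .
\end{equation}

Now $\sgn=\frac2\pi\int_0^\infty f_t\,dt/t$, and we must cut down the range of
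integration. Every $k$-subset of $\{1,\dots,a\}$ contains an index $\ge k$, and
every $(k-1)$-subset misses an index $\le k$. Therefore
\[
\sigma_k^2/a\le\Delta_k/\Delta_{k-1}\le a\sigma_k^2 .
\]
Put $\tau_k=(\Delta_k(\theta_0)/\Delta_{k-1}(\theta_0))^{1/2}$. By
\eqref{eq:schwarz} we have $\tau_k/(2a)\le\sigma_k(\theta)\le2a\tau_k$ on the
support of $\chi$. Let
\[
\mathcal T=\bigcup_{k=1}^a\Bigl[\frac{\eps\tau_k}{2a},\frac{2a\tau_k}{\eps}\Bigr],
\qquad f=\frac2\pi\int_{\mathcal T}f_t\,\frac{dt}t .
\]
The function $f$ is odd and $0\le f\le1$ on $[0,\infty)$. On the support of
$\chi$ it satisfies $f(\sigma_k(\theta))\ge1-2\eps$ for all $k$. Since
$\int_{\mathcal T}dt/t\le2a\log(2a/\eps)$ and $\|v\|\le C\sqrt\delta$, we obtain
from \eqref{eq:res}
\[
\eta:=\|\sgn(H)v-f(H_N)v\|\le2\eps\|v\|+Ca\log(2a/\eps)\sqrt\delta\,\eps
\le Ca^2\sqrt{\delta\eps}.
\]
No information on the spectrum of $H_N$ is needed to finish. The range of $FP_N$
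is contained in that of $F$, so $\|\sgn(H_N)v\|\le\|\sgn(H)v\|$. Together with
$(\sgn-f)^2\le\sgn^2-f^2$ this gives
\[
\|\sgn(H_N)v-f(H_N)v\|^2\le\|\sgn(H)v\|^2-\|f(H_N)v\|^2\le2\|v\|\eta .
\]
As $\eta\le2\|v\|$, it follows that
$\|\sgn(H)v-\sgn(H_N)v\|\le2\sqrt{2\|v\|\eta}$. By \eqref{eq:dil} this proves
the lemma.
\end{proof}

\begin{theorem}\label{th:sec}
Let $1\le a\le s$ and $N\ge2s$. For every frame $\{g_{m,n}\}$ with generators
supported in $[-s,s]$ and every $m$,
\[
\|\phi_m-\phi_m^{(N)}\|\le Ca\sqrt{s\log(2s)/N}.
\]
\end{theorem}

\begin{proof}
Let $r=\lceil4\log(a^2D)\rceil+4$, so that $\log(2D)\le r\le C\log(2s)$. Put
$\delta_l=2\pi2^{-l}$ and $\lambda_l=1/(100\delta_l)$. Let $l_*$ be the largest
$l\ge0$ with $\nu\delta_l\ge eC_1r$. If there is none, then $N\le Car$ and the
assertion is trivial. Otherwise $\delta_*:=\delta_{l_*}\le Cr/\nu$.

Let $\Omega_l$ be the union of the dyadic arcs of length $\delta_l$ that contain
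a $\lambda_l$-regular point. Then $\Omega_0$ is empty because $\lambda_0<D$. By
Lemma~\ref{lem:regular}, each $\Omega_l$ omits at most $CaD$ arcs of its
generation. We smooth by iterated averaging, as in \cite[Section 1.3]{Hor83}.
Let $\kappa_l$ be the $r$-fold convolution of the uniform probability density on
$[-\delta_l/(2r),\delta_l/(2r)]$, and let $\psi_l=\one_{\Omega_l}*\kappa_l$.
For a dyadic arc $I$ of length $\delta_l$, $l\ge1$, put
$\chi_I=(\psi_l-\psi_{l-1})(\one_I*\kappa_l)$. Then
\begin{equation}\label{eq:partition}
1=(1-\psi_{l_*})+\sum_{l=1}^{l_*}\ \sum_{|I|=\delta_l}\chi_I,
\qquad \|1-\psi_{l_*}\|^2\le CaD\delta_* .
\end{equation}
The convolution of an indicator function with $\kappa_l$ has $j$-th derivative
bounded by $(2r/\delta_l)^j$ for $j\le r$. Hence
$\|\chi_I^{(j)}\|_\infty\le2(4r/\delta_l)^j$.

Suppose that $\chi_I(\theta)\ne0$. Then $\psi_l(\theta)$ and
$\psi_{l-1}(\theta)$ are not both zero, so the support of $\chi_I$ lies within
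$5\delta_l$ of a $\lambda_l$-regular point. They are not both one either, so $I$
has distance at most $2\delta_l$ from an omitted arc of generation $l$ or $l-1$.
Thus at most $CaD$ of the $\chi_I$ in each generation are nonzero, and
Lemma~\ref{lem:local} applies to each of them. In generation $l=l_*-j$ we have
$\eps\le e^{-r}2^{-rj}$. By \eqref{eq:polar}, \eqref{eq:partition} and the
choice of $r$,
\[
\|\phi_m-\phi_m^{(N)}\|\le C\sqrt{aD\delta_*}
+Ca^2D\,e^{-r/4}\sqrt{\delta_*}\sum_{j\ge0}2^{j/2-rj/4}\le C\sqrt{aD\delta_*}.
\]
Finally $aD\delta_*\le Ca^2s\log(2s)/N$.
\end{proof}

\section{Uniform rate of convergence using the periodic model}

The periodic model interpolates $U(\theta)^*e_m$ at equidistant nodes, so it is
enough to bound the variation of $U$. The usual perturbation bound
$\|U'\|_F\le C\|G'\|_F/\sigma_a$ involves the lower frame bound. We compare $U$
with the normalized vectors of minors of $G$ instead.

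\begin{lemma}\label{lem:length}
$\displaystyle\int_0^{2\pi}\|U'(\theta)\|_F\,d\theta\le CaD$.
\end{lemma}

\begin{proof}
Let $W_k(\theta)$ be the vector of all $k\times k$ minors of $G(\theta)$, and
let $v_k=|(W_k/|W_k|)'|$, with $v_0=0$. By Crofton's formula \cite{San76}, the
length of a curve on a unit sphere is $\pi$ times its mean number of
intersections with a uniformly distributed real hyperplane through the origin.
A nonzero real trigonometric polynomial of degree $kd$ has at most $2kd$ zeros.
Hence $\int_0^{2\pi}v_k\,d\theta\le2\pi kd\le2\pi D$, and it suffices to prove
\begin{equation}\label{eq:speed}
\|U'\|_F^2\le C\sum_{k=1}^a v_k^2 .
\end{equation}

Fix $\theta$. After multiplication by constant unitary matrices, $G(\theta)$ is
diagonal with entries $\sigma_1,\dots,\sigma_a$. Write $G'(\theta)=(b_{ji})$,
where $1\le j\le M$ and $1\le i\le a$, and put $\sigma_j=b_{ij}=0$ for $j>a$.
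Differentiation of $G=U(G^*G)^{1/2}$ and $U^*U=I$ gives the well-known formula
$U'_{ji}=(b_{ji}-\bar b_{ij})/(\sigma_i+\sigma_j)$. With $c_{ji}=|b_{ji}|^2$ for
$j\ne i$ and $c_{ii}=(\im b_{ii})^2$ we get
\begin{equation}\label{eq:Uprime}
\|U'\|_F^2\le4\sum_{i,j}\frac{c_{ji}}{\max\{\sigma_i,\sigma_j\}^2}.
\end{equation}

The nonzero coordinates of $W_k(\theta)$ are the real numbers
$\sigma_I=\prod_{i\in I}\sigma_i$, where $I\subset\{1,\dots,a\}$ and $|I|=k$.
Their derivatives are $\sigma_I\sum_{i\in I}b_{ii}/\sigma_i$. For $i\in I$ and
$j\notin I$, the minor with columns $I$ and rows $(I\setminus\{i\})\cup\{j\}$
has derivative $\pm\sigma_Ib_{ji}/\sigma_i$. Normalization removes only a real
multiple of $W_k$ from $W_k'$. Therefore
\[
v_k^2\ge\sum_{|I|=k}\frac{\sigma_I^2}{\Delta_k}\,Q(I),\qquad
Q(I)=\Bigl(\sum_{i\in I}\frac{\im b_{ii}}{\sigma_i}\Bigr)^2
+\sum_{i\in I,\,j\notin I}\frac{|b_{ji}|^2}{\sigma_i^2}.
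\]
For $t>0$ let $I$ be the random set that contains each $i$ independently with
probability $\rho_i=\sigma_i^2/(\sigma_i^2+t^2)$, and let
$w_k(t)=\mathbb P(|I|=k)$. Conditioned on $|I|=k$, this set has the distribution
$\sigma_I^2/\Delta_k$. Bounding a second moment from below by the variance, we
find
\begin{equation}\label{eq:mix}
\sum_kw_k(t)v_k^2\ge\mathbb E\,Q(I)\ge
\sum_{i,j}\frac{c_{ji}\,t^2}{(\sigma_i^2+t^2)(\sigma_j^2+t^2)} .
\end{equation}
We integrate \eqref{eq:mix} against $V(t)\,dt/t$, where
$V=\sum_l\rho_l(1-\rho_l)$. In the term $(i,j)$ on the right, the range
$\sigma\le t\le2\sigma$ with $\sigma=\max\{\sigma_i,\sigma_j\}$ contributes at
least $c\,c_{ji}/\sigma^2$. For the left side we use the product rule in the
form known as the Margulis--Russo formula,
\[
-\frac t2\,\frac{d}{dt}\mathbb P(|I|\ge k)
=\sum_l\rho_l(1-\rho_l)\,\mathbb P(|I\setminus\{l\}|=k-1).
\]
If $|I|=k$, then $|I\setminus\{l\}|$ is $k-1$ or $k$. Hence
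\[
w_kV\le-\frac t2\,\frac d{dt}\bigl(\mathbb P(|I|\ge k)+\mathbb P(|I|\ge k+1)\bigr),
\qquad\text{so}\quad\int_0^\infty w_kV\,\frac{dt}t\le1 .
\]
Together with \eqref{eq:Uprime} this proves \eqref{eq:speed}.
\end{proof}

\begin{theorem}\label{th:per}
Let $1\le a\le s$ and $N\ge2s$. For every frame $\{g_{m,n}\}$ with generators
supported in $[-s,s]$ and every $m$,
\[
\|\phi_m-\phi_m^{\per}\|\le C\min\bigl\{1,\,a\sqrt{s/N}\bigr\}.
\]
\end{theorem}

\begin{proof}
The function $f(\theta)=U(\theta)^*e_m$ satisfies $|f|\le1$, and its total
variation is at most $CaD$. The discrete Fourier transform reduces the periodic
frame operator to the blocks $(G^*G)(2\pi l/L)$, $0\le l<L$. Hence
$\phi_m^{\per}=\mathcal If$, where $\mathcal I$ interpolates each coordinate at
the nodes $2\pi l/L$, using $L\ge\nu$ consecutive frequencies that include those
of $\Pi_{\nu/2}$. For every continuous $u$, $\|\mathcal Iu\|^2$ is the mean of
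$|u|^2$ over the nodes. In particular $\|\phi_m^{\per}\|\le1$.

Let $f_0$ be the convolution of $f$ with a Jackson kernel, that is, a
probability density in $\Pi_{\nu/2}$ whose first absolute moment is at most
$C/\nu$. Then $u=f-f_0$ satisfies $|u|\le2$ and
$\int|u|\,d\theta\le CaD/\nu$, and its variation is at most $CaD$. The mean of
$|u|$ over the nodes is therefore at most $CaD/\nu$ as well. Since
$\mathcal If_0=f_0$,
\[
\|f-\mathcal If\|^2\le2\|u\|^2+2\|\mathcal Iu\|^2\le CaD/\nu\le Ca^2s/N .\qedhere
\]
\end{proof}

\section{Frames with the slowest rate of convergence}

We now show that neither Theorem~\ref{th:sec} nor Theorem~\ref{th:per} can be
improved, apart from the trivial bound on the error and the constants.

\subsection{A scalar filter}

For an integer $K\ge1$ let
\[
h(z)=1+K(1-z),\qquad\text{so that}\quad|h|^2=1+K(K+1)|1-z|^2\ \text{ on }\T .
\]
The function $1/\bar h$ will select a frequency band of width about $1/K$. Call
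a polynomial \emph{$R$-admissible} if it has degree at most $R$ and no zeros on
the unit circle.

\begin{lemma}\label{lem:scalar}
There is an absolute constant $R_0$ such that the following holds for all
integers $R\ge R_0$, $K\ge1$ and all $\nu\ge2$. For an $R$-admissible $p$ write
$\omega=hp/|hp|$.
\begin{itemize}
\item[(a)] There is an $R$-admissible $p$ with
$\dist(\bar\omega/\bar h,\Pi_{2\nu})^2\ge c\min\{1/K,R/\nu\}$.
\item[(b)] Let $X$ be a subspace of $\Pi_{2\nu}$, and let $Y$ be spanned by at
most $2R$ exponentials. There is an $R$-admissible $p$ such that the polar
factor $U_X$ of the operator $hpP_X$ satisfies
\[
\|(I-P_Y)(\bar\omega-U_X^*)(1/\bar h)\|^2\ge c\min\{1/K,(R\log R)/\nu\}.
\]
\end{itemize}
The same holds with $h(z/z_0)$ in place of $h(z)$, for any $|z_0|=1$.
\end{lemma}

\begin{proof}
The last statement follows by rotation. We shall choose absolute constants in
this order: a large $\Lambda\ge1$, a small $c_1\le1/10$, and a large
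$R_0\ge4\Lambda^2$. The constants $c,C$ in Steps 1--3 do not depend on these
choices. Let $\rho$ be $c_1$ times the minimum in (a) or (b), respectively. Put
\[
w=1-\rho,\qquad p_*(z)=(1-wz)^R,\qquad
b(z)=\frac{z-w}{1-wz}=e^{\ii\beta(\theta)},\qquad \ell=\frac{\Lambda\rho}R .
\]
The polynomials $b^jp_*$, $0\le j\le R$, are $R$-admissible. Replacing $p_*$ by
$b^jp_*$ multiplies both $\omega$ and $U_X$ on the left by $b^j$. So let $\omega$
and $U_X$ belong to $p_*$, and define
\[
T=(I-P_{\Pi_{2\nu}})\bar\omega\ \text{ in case (a)},\qquad
T=(I-P_Y)(\bar\omega-U_X^*)\ \text{ in case (b)}.
\]
Then $\|T\|\le2$, and we have to show that
\begin{equation}\label{eq:goal}
\max_{0\le j\le R}\|T(\bar b^j/\bar h)\|^2\ge c\rho .
\end{equation}
We deduce this from the following claim.
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{If $2\rho\le\theta_0\le3\rho$ and $u$ is supported in
$J=[\theta_0-\ell,\theta_0+\ell]$,}\\
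\text{then }\|Tu\|\ge\|u\|/2 .
\end{gathered}
\end{equation}

\emph{Step 1: \eqref{eq:claim} implies \eqref{eq:goal}.} We have
\[
|1-wz|^2=\rho^2+4w\sin^2\frac\theta2,\qquad
\beta'=\frac{1-w^2}{|1-wz|^2},\qquad |1+b|=\frac{\rho|1+z|}{|1-wz|}.
\]
Let $y=(1+\bar b)/\bar h$. Then $|y|^2\le4\rho\beta'$ on $\T$, while
$|y|\asymp1$ and $\beta'\asymp1/\rho$ on $[0,4\rho]$. Consider the wave packets
\[
y_\alpha=y\sum_{j=0}^{R-1}e^{\ii j(\alpha-\beta)},\qquad\alpha\in\T .
\]
Let $\alpha=\beta(\theta_0)$ with $2\rho\le\theta_0\le3\rho$. These $\alpha$
fill an arc of length at least $c$. The main lobe of the Dirichlet kernel gives
$\|\one_Jy_\alpha\|^2\ge cR\rho$. Using $\beta$ as the variable of integration
outside $J$ gives
\[
\|y_\alpha-\one_Jy_\alpha\|^2\le C\rho\int_{c\Lambda/R}^\infty\frac{dx}{x^2}
\le\frac{CR\rho}\Lambda .
\]
For large $\Lambda$, \eqref{eq:claim} therefore yields
$\|Ty_\alpha\|^2\ge cR\rho$. By Parseval's identity in $\alpha$,
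\[
cR\rho\le\frac1{2\pi}\int_0^{2\pi}\|Ty_\alpha\|^2d\alpha
=\sum_{j=0}^{R-1}\|T(\bar b^jy)\|^2
\le4R\max_{0\le j\le R}\|T(\bar b^j/\bar h)\|^2 .
\]

\emph{Step 2: the claim in case (a).} If $Z$ is spanned by $k$ exponentials,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:nik}
\|P_Z\one_J\|^2=\|\one_JP_Z\|^2\le k\ell/\pi .
\end{equation}
In case (a) we have $\nu\ell\le c_1\Lambda$. So \eqref{eq:claim} follows from
\eqref{eq:nik} with $Z=\Pi_{2\nu}$ if $c_1$ is small.

\emph{Step 3: the claim in case (b).} Now $\nu\ell\le c_1\Lambda\log R$. Let
$\|u\|=1$, $f=U_X^*u\in\Pi_{2\nu}$ and $t=\max_J|hp_*|$. The polar decomposition
gives
\[
\|f\|\le1,\qquad\|hp_*f\|=\|P_X(\overline{hp_*}\,u)\|\le t .
\]
We show that these two bounds force $f$ to be small on $J$. Let $O$ be the outer
function in the unit disc with $|O|=\max\{1,|hp_*|/t\}$ on the circle. Then
$z^{\lfloor2\nu\rfloor}fO$ lies in the Hardy space $H^2$ and has norm at most
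$\sqrt2$. Evaluating it at $e^{\ii\theta-\ell}$, we get
\begin{equation}\label{eq:top}
|f(\theta+\ii\ell)|\le C\ell^{-1/2}e^{2\nu\ell}\,|O(e^{\ii\theta-\ell})|^{-1}.
\end{equation}
On $[\rho,4\rho]$ the derivative of $\log|hp_*|$ is at least
$cR/\rho\ge c/\ell$. Hence $\log|O(e^{\ii(\theta_0+x)})|\ge cx/\ell$ for
$2\ell\le x\le\rho$. Since $\log|O|\ge0$ everywhere, the Poisson formula gives,
for $|\theta-\theta_0|\le2\ell$,
\begin{equation}\label{eq:log}
\log|O(e^{\ii\theta-\ell})|\ge c\int_{2\ell}^{\rho}\frac{\ell}{x^2}\cdot\frac x\ell\,dx
=c\log\frac R{2\Lambda}\ge\frac c2\log R .
\end{equation}
On the rectangle $|\re\zeta-\theta_0|\le2\ell$, $|\im\zeta|\le\ell$ we have
\[
|f|\le\sqrt{4\nu+1}\,e^{2\nu\ell}\le\ell^{-1/2}e^{4\nu\ell}.
\]
On its upper side, \eqref{eq:top} and \eqref{eq:log} improve this bound by a
factor $CR^{-c}$. That side has harmonic measure at least $c$ at every point of
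$J$. Since $\log|f|$ is subharmonic, we conclude that
\[
\|\one_Jf\|\le Ce^{4\nu\ell}R^{-c}\le CR^{4c_1\Lambda-c}\le1/4
\]
if $c_1$ is small and $R_0$ is large. Also $R\ell\le c_1\Lambda$, so
$\|\one_JP_Y\|\le1/8$ by \eqref{eq:nik} if $c_1$ is small. Therefore
\[
\|Tu\|\ge\|\one_JTu\|\ge1-\|\one_Jf\|-2\|\one_JP_Y\|\ge1/2 .\qedhere
\]
\end{proof}

\subsection{Many scalar filters in one generator}

It is well known that the spectral behavior of a strongly graded matrix is
governed by its successive Schur complements, see \cite{SZ91}. We need a version
for polar factors of rectangular block matrices.

\begin{lemma}\label{lem:graded}
Let $V:\X_1\oplus\dots\oplus\X_a\to\Y_1\oplus\dots\oplus\Y_a$ be a linear map
between sums of Hilbert spaces, where the $\X_j$ are arbitrary spaces of finite
dimension. Let $E_\eps$ multiply the $j$-th summand of either sum by $\eps^j$,
and let $U_\eps$ be the polar factor of $E_\eps VE_\eps$. Fix $i$, write $\iota$
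for the inclusion of the $i$-th summand, and put
\[
\mathcal N=\{x:\ x_j=0\text{ for }j>i,\ \ (Vx)_j=0\text{ for }j<i\},\qquad
X=\{x_i:x\in\mathcal N\}.
\]
Suppose that $(Vx)_i=Tx_i$ for $x\in\mathcal N$, where $T:X\to\Y_i$ is injective
with polar factor $W$. Then $U_\eps\iota v\to\iota Wv$ as $\eps\downarrow0$, for
every $v\in X$.
\end{lemma}

\begin{proof}
It suffices to treat a singular vector $v$ of $T$, so let $Tv=\sigma u$ and
$T^*u=\sigma v$ with $\sigma>0$ and $u=Wv$. Choose $x\in\mathcal N$ with
$x_i=v$. The functional
\[
x'\longmapsto\langle(Vx')_i,u\rangle-\sigma\langle x'_i,v\rangle
\]
on $\X_1\oplus\dots\oplus\X_i$ vanishes on $\mathcal N$. It therefore factors
through $x'\mapsto((Vx')_j)_{j<i}$. This means that there is a vector
$y=(y_1,\dots,y_{i-1},u,0,\dots,0)$ with $(V^*y)_j=0$ for $j<i$ and
$(V^*y)_i=\sigma v$.

Put $v_\eps=\eps^iE_\eps^{-1}x$, $u_\eps=\eps^iE_\eps^{-1}y$ and
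$T_\eps=\sigma^{-1}\eps^{-2i}E_\eps VE_\eps$. Then $v_\eps$ and $T_\eps^*u_\eps$
tend to $\iota v$, while $u_\eps$ and $T_\eps v_\eps$ tend to $\iota u$. Hence
$(H(T_\eps)-I)(u_\eps,v_\eps)\to0$. Since $|\sgn\xi-1|\le2|\xi-1|$ for real
$\xi$, \eqref{eq:dil} gives $U_\eps v_\eps-u_\eps\to0$.
\end{proof}

The next lemma turns a suitable combination of rows into a generator of a frame
with $\|g_m\|=1$ for all $m$.

\begin{lemma}\label{lem:complete}
Let $G_0$ be an $a\times a$ matrix polynomial of degree at most $d_0$ that is
invertible on the unit circle. Let $U_0$ and $U_{0,N}$ be the polar factors of
the operators $G_0$ and $G_0P_N$. Let $y:\T\to\C^a$ satisfy $|y|\le1$. Assume
that $y^*G_0$ is a nonzero polynomial row of degree at most $d_0$ and that
\begin{equation}\label{eq:ratio}
\mu:=\frac{\int\|G_0\|_F^2\,d\theta}{\int|y^*G_0|^2\,d\theta}\ge a+1 .
\end{equation}
Then there are $\gamma\in[1/2,1]$ and a frame with unit norm generators
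supported in $[-s,s]$ such that $\phi_0=\gamma U_0^*y$ and
$\phi_0^{(N)}=\gamma U_{0,N}^*y$.
\end{lemma}

\begin{proof}
Let $M=\lceil\mu\rceil$, $\gamma=\sqrt{\mu/M}$ and $g=\gamma y^*G_0$. The matrix
Fej\'er--Riesz theorem \cite{Ros68} states that a positive semidefinite
$a\times a$ trigonometric polynomial of degree at most $d_0$ equals $G_1^*G_1$
for an $a\times a$ polynomial $G_1$ of degree at most $d_0$. We apply it to
\[
G_0^*G_0-g^*g=G_0^*(I-\gamma^2yy^*)G_0 .
\]
The squared $L^2$-norms of the rows of $G_1$ add up to $(M-1)\|g\|^2$. Add zero
rows until there are $M-1$ rows. Multiply on the left by a constant unitary
matrix that makes the rows orthogonal in $L^2$, and then by the unitary Fourier
matrix of order $M-1$. This preserves $G_1^*G_1$ and gives every row the norm
$\|g\|$. Place $g$ on top and divide by $\|g\|$. The resulting frame has
$S=G_0^*G_0/\|g\|^2$ and $g_0=\gamma G_0^*y/\|g\|$, which gives both formulas.
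\end{proof}

Let $\mathcal F(a,s)$ be the class of all frames $\{g_m(\cdot-an)\}$ with
finitely many generators, each of norm one and supported in $[-s,s]$. We can now
answer the three questions of the introduction.

\begin{theorem}\label{th:main}
Let $1\le a\le s$ and $N\ge2s$. With suprema taken over $\mathcal F(a,s)$ and
over $m$,
\begin{align}
\sup\|\phi_m-P_N\phi_m\|\asymp\sup\|\phi_m-\phi_m^{\per}\|
&\asymp\min\Bigl\{1,\,a\sqrt{\frac sN}\Bigr\},\label{eq:main1}\\
\sup\|\phi_m-\phi_m^{(N)}\|
&\asymp\min\Bigl\{1,\,a\sqrt{\frac{s\log(2s)}N}\Bigr\}.\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Both approximations are supported in $[-N,N]$, so their errors are at least
$\|\phi_m-P_N\phi_m\|$. They are also at most $2$. In view of
Theorems~\ref{th:sec} and~\ref{th:per}, it remains to prove the lower bounds for
$\|\phi_m-P_N\phi_m\|$ and $\|\phi_m-\phi_m^{(N)}\|$. Let $s_0=20R_0$.

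\emph{Case 1: $a\ge3$ and $s\ge s_0$.} Put $K=\lfloor a/3\rfloor$ and
$R=Kd_0-1$. Then $K\ge a/5$ and $R\ge s/20\ge R_0$. Let
$\K=\{1,3,\dots,2K-1\}$, and let $z_k$, $k\in\K$, be the $K$-th roots of unity.
For $k\in\K$ put $h_k(z)=h(z/z_k)$, and let $p_k$ be an $R$-admissible
polynomial, to be chosen later. For all other $k\in\{0,\dots,a-K\}$ put
$h_k=p_k=1$. Write
\[
p_k-p_{k-1}=\sum_{i=1}^Kc_{k,i}(z)\,z^{(i-1)d_0},\qquad\deg c_{k,i}<d_0 .
\]
We name the $a$ coordinates $\xi_1,\dots,\xi_K,x_1,\dots,x_{a-K}$. Let $V(z)$ be
the matrix whose rows are, in this order, the linear forms
\begin{align*}
&\xi_1-(x_1+\dots+x_{a-K}),\\
&\xi_i-z^{d_0}\xi_{i-1} &&(2\le i\le K),\\
&h_k\Bigl(x_k+\sum_{i=1}^Kc_{k,i}\,\xi_i\Bigr) &&(1\le k\le a-K).
\end{align*}
Its degree is at most $d_0$.

Suppose that $|z|=1$, that $x_j=0$ for $j>k$, and that the first $K+k-1$ forms
vanish. With $v=x_1+\dots+x_k$ we find successively
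\begin{equation}\label{eq:elim}
\xi_i=z^{(i-1)d_0}v,\qquad x_j=-(p_j-p_{j-1})v\quad(j<k),\qquad x_k=p_{k-1}v .
\end{equation}
The form number $K+k$ then has the value $h_kp_kv$. Conversely, every $v$
determines such a vector. Taking $k=a-K$ shows that $V$ is invertible on the
unit circle.

For $k\in\K$ we have $p_{k-1}=1$. The vector \eqref{eq:elim} is then $vq_k$,
where $q_k$ is a vector polynomial of degree at most $R$ whose coordinate number
$K+k$ equals $1$. Put
\[
X_k=\{v\in L^2(\T):vq_k\in\X\}\subset\X_{K+k}\subset\Pi_{2\nu}.
\]
This space depends only on $p_1,\dots,p_{k-1}$. By the description of $\X$
preceding \eqref{eq:X}, it contains all but at most $R+2$ of the exponentials in
$\X_{K+k}$. Let $Y_k$ be the span of the missing ones, so that
\begin{equation}\label{eq:Yk}
\X_{K+k}\ominus X_k\subset Y_k .
\end{equation}

Now let $G_\eps=E_\eps VE_\eps$, and let $U_\eps$ and $U_{\eps,N}$ be the polar
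factors of the operators $G_\eps$ and $G_\eps P_N$. Let $y$ be the vector
function whose coordinate number $K+k$ is $c_2/\bar h_k$ for $k\in\K$, and whose
other coordinates vanish. Since
\[
\sum_{k\in\K}|h_k|^{-2}\le\sum_{k\in\K}\frac1{1+K^2|z-z_k|^2}\le C,
\]
there is an absolute constant $c_2>0$ for which $|y|\le1$. The factors $h_k$
cancel in $y^*G_\eps$, so this is a nonzero polynomial row of degree at most
$d_0$. It is $O(\eps^3)$, whereas the upper left entry of $G_\eps$ is $\eps^2$.
Hence \eqref{eq:ratio} holds for small $\eps$, and Lemma~\ref{lem:complete}
gives a frame in $\mathcal F(a,s)$ with $\phi_0=\gamma U_\eps^*y$ and
$\phi_0^{(N)}=\gamma U_{\eps,N}^*y$, where $\gamma\ge1/2$.

Let $k\in\K$ and $\omega_k=h_kp_k/|h_kp_k|$. We apply Lemma~\ref{lem:graded}
with $i=K+k$ twice. First we apply it to the matrix $V(z)$ at each point of the
circle. Together with dominated convergence, this gives
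\begin{equation}\label{eq:lim1}
(U_\eps^*y)_{K+k}\to c_2\,\bar\omega_k/\bar h_k\qquad\text{in }L^2(\T).
\end{equation}
Then we apply it to $V:\X\to L^2(\T;\C^a)$. Here $X=X_k$ and $T$ is
multiplication by $h_kp_k$. If $U_{X_k}$ is the polar factor of $h_kp_kP_{X_k}$,
we obtain $P_{X_k}(U_{\eps,N}^*y)_{K+k}\to c_2U_{X_k}^*(1/\bar h_k)$. By
\eqref{eq:Yk} it follows that
\begin{equation}\label{eq:lim2}
(I-P_{Y_k})(U_{\eps,N}^*y)_{K+k}\to c_2(I-P_{Y_k})U_{X_k}^*(1/\bar h_k).
\end{equation}

To prove \eqref{eq:main1}, choose each $p_k$, $k\in\K$, by
Lemma~\ref{lem:scalar}(a). We use \eqref{eq:X} and \eqref{eq:lim1} and sum over
the $K$ coordinates. For small $\eps$ this gives
\[
\|\phi_0-P_N\phi_0\|^2\ge cK\min\Bigl\{\frac1K,\frac R\nu\Bigr\}
\ge c\min\Bigl\{1,\frac{a^2s}N\Bigr\}.
\]
To prove \eqref{eq:main2}, choose $p_1,p_3,\dots$ in turn by
Lemma~\ref{lem:scalar}(b) with $X=X_k$ and $Y=Y_k$. This is possible because
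these spaces depend only on the earlier choices. By \eqref{eq:lim1} and
\eqref{eq:lim2}, for small $\eps$,
\[
\|\phi_0-\phi_0^{(N)}\|^2\ge cK\min\Bigl\{\frac1K,\frac{R\log R}\nu\Bigr\}
\ge c\min\Bigl\{1,\frac{a^2s\log(2s)}N\Bigr\}.
\]

\emph{Case 2: $a\le2$ and $s\ge s_0$.} Take $p$ from Lemma~\ref{lem:scalar} with
$K=1$, $R=d_0-1\ge s/20$, $X=\X_1$ and $Y=\{0\}$. Apply
Lemma~\ref{lem:complete} to $G_0=hpI$ and $y=(1/(2\bar h),0,\dots,0)^T$, for
which $\mu\ge4a$. Parts (a) and (b) give the two lower bounds.

\emph{Case 3: $s<s_0$.} Apply Lemma~\ref{lem:complete} to $G_0=(1-wz)I$ and
$y=(1/2,0,\dots,0)^T$. As $w\uparrow1$, the phase of $1-wz$ tends in $L^2$ to
$-\ii e^{\ii\theta/2}$, $0<\theta<2\pi$. The $j$-th Fourier coefficient of this
function has modulus $1/(\pi|j-1/2|)$. Hence
$\|\phi_0-P_N\phi_0\|^2\ge c/\nu\ge c/N$ for $w$ close to $1$. This gives both
lower bounds, because $a$ and $s$ are bounded.
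\end{proof}

\begin{corollary}
There are absolute constants $c,C>0$ such that the following holds for every
$s\ge4$.
\begin{itemize}
\item[(a)] Some frame in $\mathcal F(s,s)$ satisfies
$\sum_{|k|>s^3}|\phi_0(k)|^2\ge c$.
\item[(b)] For $1\le a\le s$ and $N=\lceil a^2s\log(2s)\rceil$, some frame in
$\mathcal F(a,s)$ satisfies
\[
\|\phi_0-\phi_0^{(N)}\|\ge c\qquad\text{and}\qquad
\|\phi_0-\phi_0^{\per}\|\le C/\sqrt{\log(2s)} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is \eqref{eq:main1} with $a=s$ and $N=s^3$. For (b), take a frame given
by \eqref{eq:main2} and apply Theorem~\ref{th:per} to it.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item[(i)] In \cite{Str99} the periodic model is recommended because it
preserves the algebraic structure of the problem. Theorem~\ref{th:main} adds a
quantitative reason. To guarantee a sufficiently small error $\eta$ on all of
$\mathcal F(a,s)$, the periodic model needs $N\asymp a^2s/\eta^2$, which is the
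optimal order for approximations supported in $[-N,N]$. Finite sections need
$N\asymp a^2s\log(2s)/\eta^2$.
\item[(ii)] The extremal frames depend on $N$ and are in general very badly
conditioned. For fixed frame bounds the exponential estimate of \cite{Str99} is
eventually the better one. We do not determine the worst error as a joint
function of $a$, $s$, $N$ and $B/A$, and we do not treat $a>s$.
\item[(iii)] The examples have many generators only because of the normalization
$\|g_m\|=1$. Without it, the rows of $g$ and $G_1$ in Lemma~\ref{lem:complete}
give the same lower bounds with $M=a+1$. The upper bounds do not use the
normalization.
\end{itemize}

\end{document}
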